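# Divergence, Risk and Undecidability for Products of Binary Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-divergence between $P$ and $Q$ is a reduction in the Bayes risk of predicting one label, and tight inequalities between such quantities follow from their cost-sensitive primitives. We determine what becomes of these two facts when the experiment is used more than once. The first extends to all divergences: the continuous functionals obeying data processing are exactly the uniform limits of risk reductions for predicting several labels. The second fails with two observations. It is undecidable whether a linear inequality between the primitives of $P\times Q$ and $Q\times P$, the pair underlying the area under the ROC curve, holds for all $P$ and $Q$. This is so for a fixed finite list of primitives, and the associated best possible Pinsker bounds cannot even be approximated. The proof also gives undecidability for two uses of a symmetric channel, for copositivity of banded Toeplitz forms, and for stability of one-dimensional pair potentials.

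## 1. Introduction

Many learning problems use a binary experiment more than once. A ranker compares an instance drawn from $P$ with one drawn from $Q$, and a decoder combines several outputs of one channel. This paper asks how much of the theory relating information, divergence and risk survives the passage from an experiment to its products.

### 1.1 Motivation

Reid and Williamson (2009a) proposed organising machine learning around relations between problems. One identifies primitive problems, expresses other problems through them, and looks for rules of composition. They carried this out for a single observation. There the primitives are cost-sensitive classification risks, every $f$-divergence is a weighted integral of them, and their generalised Pinsker inequality gives the tight lower bound on any $f$-divergence in terms of finitely many primitives.

One familiar quantity did not fit. The maximal area under the ROC curve (AUC) is not an $f$-divergence of $P$ and $Q$. It is an affine function of the variational divergence between $P\times Q$ and $Q\times P$, and they left divergences of product measures for later study.

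Two questions arise. Which divergences become risks once products are admitted? And can the tight inequalities between them still be derived systematically?

### 1.2 Novelty and Significance

Our main result answers the second question in the negative. In elementary terms, no algorithm can decide, given integers $b_0,\dots,b_N$, whether
$$
\sum_{k=0}^N b_k\sum_{x,y}\min\big(2^{-k}p_xq_y,\;2^{k}q_xp_y\big)\ \ge\ 0
$$
holds for all probability vectors $p$ and $q$ of every length. More precisely, we show the following.

1. Every recursively enumerable set is the set of $m$ for which such an inequality fails, with $N$ fixed and each $b_k$ a polynomial in $m$ of degree at most two (Theorem 6).
2. The best lower bound on Kullback–Leibler divergence under one linear constraint on these primitives cannot be approximated. One cannot even decide whether it is finite (Theorem 6).
3. Inequalities for two identically distributed observations are decidable over all experiments (Theorem 5), but undecidable over symmetric ones (Corollary 8).

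The first question has a positive answer. Every continuous divergence is a uniform limit of statistical informations of ranking tasks (Theorem 1). Every smooth polynomial divergence, after an arbitrarily small perturbation, is exactly the statistical information of a proper loss on finitely many instances (Theorem 2).

Products therefore complete the correspondence between divergence and risk. They also rule out any complete, effective set of rules for comparing the resulting risks.

### 1.3 Background

The correspondence between $f$-divergence and statistical information is due to Österreicher and Vajda (1993). Inequalities for one observation are well understood. Besides the bounds of Reid and Williamson (2009a,b), Harremoës and Vajda (2011) determined the joint range of any two $f$-divergences. Guntuboyina, Saha and Schiebinger (2014) reduced optimisation under finitely many divergence constraints to sample spaces of bounded size. We show that no such reduction exists for ranking.

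The product formula for AUC goes back to Torgersen (1991). Menon and Williamson (2016) identified Bayes risks of bipartite ranking with $f$-divergences of product measures. Particular bounds on AUC are given by Kang and Hajek (2021) and Liu (2021). Inequalities for two uses of symmetric channels are studied under the name of information combining (Land et al., 2005).

The nearest undecidability theorems known to us concern other objects. Hatami and Norine (2011) treat linear inequalities between graph homomorphism densities. Li (2023) and Kühne and Yashfe (2022) treat conditional statements about the entropies of arbitrarily many random variables. Our inequalities are unconditional and involve two distributions and two observations.

Several of our tools have precedents. Piecewise linear simulation of machines appears in Koiran, Cosnard and Garzon (1994) and Blondel et al. (2001). We use the mass-shifting argument of Motzkin and Straus (1965), and Theorem 5 adapts an argument of Hoeffding and Shrikhande (1955). Theorem 1 is in the spirit of the linked decisions of Jackson and Sonnenschein (2007). Polynomial information measures are used for elicitation by Kong (2022). The loss in Theorem 2 contains a kernel calibration statistic (Kumar, Sarawagi and Jain, 2018; Widmann, Lindsten and Zachariah, 2019).

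### 1.4 Outline

Section 2 defines product tasks and the ranking primitives. Section 3 represents general divergences as risks. Section 4 translates inequalities between ranking primitives into questions about quadratic forms, and Section 5 states the main theorem and its consequences. The longer proofs are in Appendix A.

### 1.5 Notational Conventions

We use $x\wedge y$ for the minimum, $(x)_+$ for the positive part and $e_i$ for a standard basis vector. Sample spaces are standard Borel. An underline marks a minimised risk. The set of nonnegative summable sequences indexed by $\mathbb Z$ is $\ell^1_+$. The variational divergence is $V(P,Q)=\int|dP-dQ|$.

## 2. Binary Experiments and Their Products

This section recalls the description of an experiment by its primitives and introduces tasks with several observations.

### 2.1 Risk Curves and Divergences

Let $P$ and $Q$ have densities $p$ and $q$ with respect to $M=(P+Q)/2$. The posterior under a fair prior is $\eta=p/2$. Its law $\mu$ under $M$ is a probability measure on $[0,1]$ with mean $\frac12$, and every such measure arises from an experiment. The *primitives* are the Bayes errors
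$$
\underline{\mathbb L}(\pi,P,Q)=\int \pi p\wedge(1-\pi)q\,dM=2\int \pi\eta\wedge(1-\pi)(1-\eta)\,d\mu(\eta). \tag{1}
$$
For convex $f$ with $f(1)=0$, the $f$-divergence has the representation
$$
\mathbb I_f(P,Q)=\int_0^1\big[\pi\wedge(1-\pi)-\underline{\mathbb L}(\pi,P,Q)\big]\gamma(\pi)\,d\pi,\qquad \gamma(\pi)=\pi^{-3}f''\!\left(\tfrac{1-\pi}{\pi}\right), \tag{2}
$$
with $f''$ read as a measure (Reid and Williamson, 2009a).

The function $\pi\mapsto\underline{\mathbb L}(\pi,P,Q)$ is the *risk curve*. We use two classical facts (Blackwell, 1953; Torgersen, 1991). The risk curves form the set $\mathcal K$ of all concave $r$ on $[0,1]$ with $0\le r(\pi)\le\pi\wedge(1-\pi)$. One experiment is the image of another under a Markov kernel if and only if its risk curve is pointwise at least as large.

A *divergence* is a real function $D(P,Q)$ that vanishes when $P=Q$ and does not increase under Markov kernels. It is thus a nonincreasing function on $\mathcal K$. We call it *continuous* if it is continuous in the uniform norm. Since $\mathcal K$ is compact and convex, it then has a concave nondecreasing modulus of continuity $\omega$, with $\omega(t)\to0$ as $t\to0$.

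### 2.2 Tasks with Several Instances

In an *$n$-instance task* the pairs $(\mathsf Y_i,\mathsf X_i)$, $i=1,\dots,n$, are independent. Each label $\mathsf Y_i$ is a fair bit, and $\mathsf X_i$ is drawn from $P$ if $\mathsf Y_i=1$ and from $Q$ otherwise. After seeing all the $\mathsf X_i$ one chooses an action $a$ and pays a bounded loss $\ell(\mathsf Y_1,\dots,\mathsf Y_n,a)$.

Given the observations, the labels are independent with means $\eta_i=\eta(\mathsf X_i)$. The conditional risk $L(\boldsymbol\eta,a)$ is therefore the extension of $\ell(\cdot,a)$ that is affine in each coordinate. The Bayes risk and the *statistical information* are
$$
\underline{\mathbb L}_\ell(P,Q)=\int\inf_aL(\boldsymbol\eta,a)\,d\mu^{\otimes n},\qquad
\Delta\underline{\mathbb L}_\ell(P,Q)=\underline{\mathbb L}_\ell(P,P)-\underline{\mathbb L}_\ell(P,Q).
$$

### 2.3 The Ranking Primitives

Deciding which of two instances came from $P$, given that the other came from $Q$, is the binary experiment $(P\times Q,Q\times P)$. We need its primitives only at the priors $\pi_k=1/(1+4^k)$, $k\in\mathbb Z$. We normalise them as
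$$
\begin{aligned}
R_k(P,Q)&=(2^k+2^{-k})\,\underline{\mathbb L}(\pi_k,P\times Q,Q\times P)\\
&=\iint 2^{-k}p(x)q(y)\wedge 2^kq(x)p(y)\,dM(x)\,dM(y).
\end{aligned}\tag{3}
$$
Exchanging $x$ and $y$ gives $R_k=R_{-k}$. The maximal AUC is $1-R_0/2$.

A nonnegative combination of the $R_k$ is the Bayes risk of a proper loss on pairs, namely a finite mixture of cost-weighted losses. An inequality $\sum_kb_kR_k\ge0$ thus says that one pairwise ranking problem is never harder than another. By (2) it can also be written
$$
\mathbb I_g(P\times Q,Q\times P)\le \mathbb I_f(P\times Q,Q\times P)+c
$$
with a constant $c$ and piecewise linear convex $f$ and $g$.

## 3. Divergence as Statistical Information

For $n=1$ every statistical information is an $f$-divergence. Letting $n$ grow gives all continuous divergences, and it suffices to score a ranking by its empirical risk curve.

**Theorem 1.** *A function of binary experiments is a continuous divergence if and only if it is a uniform limit of statistical informations of tasks with finitely many instances. If $D$ is a continuous divergence with modulus $\omega$, then for every $n$ there is an $n$-instance loss $\ell$, whose actions are the rankings of the instances, such that*
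$$
\sup_{P,Q}\big|\Delta\underline{\mathbb L}_\ell(P,Q)-D(P,Q)\big|\le10\,\omega(n^{-1/2}).
$$

**Proof.** A statistical information is a divergence, because the decision maker can simulate any Markov kernel. By (1), uniform convergence of risk curves implies weak convergence of $\mu$. Since $\inf_aL(\cdot,a)$ is Lipschitz, the information is continuous. Both properties pass to uniform limits.

For the converse, take a permutation $\sigma$ and $\boldsymbol y\in[0,1]^n$, and define
$$
r_{\sigma,\boldsymbol y}(\pi)=\pi\wedge(1-\pi)\wedge\min_{0\le j\le n}\frac2n\Big[\pi\sum_{i>j}y_{\sigma(i)}+(1-\pi)\sum_{i\le j}(1-y_{\sigma(i)})\Big].
$$
This curve lies in $\mathcal K$. Set $\ell(\boldsymbol y,\sigma)=-D(r_{\sigma,\boldsymbol y})$.

Condition on the observations and fix $\sigma$. The sums $Z_j=\sum_{i\le j}(\mathsf Y_{\sigma(i)}-\eta_{\sigma(i)})$ form a martingale with $\mathbb EZ_n^2\le n/4$. Doob's inequality gives
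$$
\mathbb E\|r_{\sigma,\mathsf Y}-r_{\sigma,\boldsymbol\eta}\|_\infty\le\tfrac4n\,\mathbb E\max_j|Z_j|\le4n^{-1/2}.
$$
For every $\sigma$ we have
$$
r_{\sigma,\boldsymbol\eta}(\pi)\ge r_n(\pi):=\pi\wedge(1-\pi)\wedge\frac2n\sum_i\big[\pi\eta_i\wedge(1-\pi)(1-\eta_i)\big],
$$
with equality when $\sigma$ sorts the $\eta_i$ in decreasing order. By monotonicity of $D$ and concavity of $\omega$, the conditional Bayes risk is within $\omega(4n^{-1/2})$ of $-D(r_n)$.

Let $r$ be the true risk curve, and let $F$ and $F_n$ be the true and empirical distribution functions of $\eta$. Then (1) gives $\mathbb E\|r_n-r\|_\infty\le2\,\mathbb E\int_0^1|F_n-F|\le n^{-1/2}$. Hence $|\underline{\mathbb L}_\ell+D|\le5\,\omega(n^{-1/2})$ for every experiment. Apply this to $(P,Q)$ and to $(P,P)$. ∎

An exact representation requires $D$ to be a polynomial in $\mu$, since every statistical information is one. Under smoothness this necessary condition is almost sufficient. Let
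$$
\Delta(P,Q)=\int\frac{(p-q)^2}{p+q}\,dM=8\int\eta^2\,d\mu-2
$$
be the triangular discrimination. A loss with actions $\hat{\boldsymbol\eta}\in[0,1]^n$ is *strictly proper* if $L(\boldsymbol\eta,\cdot)$ is minimised only at $\boldsymbol\eta$.

**Theorem 2.** *Let $D=\int\phi\,d\mu^{\otimes d}$ be a divergence, where $\phi\in C^3([0,1]^d)$, and let $\epsilon>0$. For all sufficiently large $n$ there is a strictly proper $n$-instance loss $\ell$ with $\Delta\underline{\mathbb L}_\ell=D+\epsilon\Delta$ for every experiment.*

The proof is in Appendix A.1. The loss is the tangent construction of Savage (1971) applied to a U-statistic. That U-statistic need not be convex, and a calibration penalty with mean zero at the true posteriors makes up for this.

## 4. Toeplitz Representations of Ranking Risks

We now turn to inequalities. Ranking risks depend only on differences of log-likelihood ratios, which makes them translation invariant quadratic forms.

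### 4.1 From Experiments to Sequences

Let $a=(a_k)_{k\in\mathbb Z}$ be finitely supported with $a_k=a_{-k}$. Define
$$
T_a(x)=\sum_{i,j\in\mathbb Z}a_{i-j}x_ix_j,\qquad
\mathbb D_a(P,Q)=\frac13\sum_ka_k\,(5R_k-2R_{k-1}-2R_{k+1}).
$$
The form $T_a$ is *copositive* if $T_a(x)\ge0$ for every finitely supported $x\ge0$. By truncation this is equivalent to nonnegativity on $\ell^1_+$.

**Lemma 3.**

1. *Let $x\ge0$ be nonzero with $\alpha_\pm=\sum_i2^{\pm i}x_i<\infty$. The distributions $P_x(i)=2^ix_i/\alpha_+$ and $Q_x(i)=2^{-i}x_i/\alpha_-$ satisfy $\mathbb D_a(P_x,Q_x)=T_a(x)/(\alpha_+\alpha_-)$.*
2. *For every experiment there are $x^s\in\ell^1_+$, $0\le s<1$, such that*
$$
\mathbb D_a(P,Q)=\frac{\ln4}{3}\int_0^1T_a(x^s)\,ds.
$$
*Every $x^s$ is nonzero unless $P$ and $Q$ are mutually singular.*

*In particular, $\mathbb D_a\ge0$ for all experiments if and only if $T_a$ is copositive.*

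**Proof.** Let $\nu$ be the image of the measure $\sqrt{pq}\,dM$ under $\log_4(p/q)$. It is a finite measure on $\mathbb R$, and it vanishes only when $P$ and $Q$ are mutually singular. Equation (3) becomes $R_k=\iint2^{-|u-v-k|}\,d\nu(u)\,d\nu(v)$. Therefore
$$
\mathbb D_a=\iint\sum_ka_k\,\tau(u-v-k)\,d\nu(u)\,d\nu(v),
$$
where
$$
\tau(z)=\tfrac13\big(5\cdot2^{-|z|}-2\cdot2^{-|z-1|}-2\cdot2^{-|z+1|}\big)=\tfrac13\big(4\cdot2^{-|z|}-2^{|z|}\big)_+ .
$$
For $(P_x,Q_x)$, the measure $\nu$ is a translate of $(\alpha_+\alpha_-)^{-1/2}\sum_ix_i\delta_i$. Since $\tau$ is $1$ at zero and vanishes at the other integers, part 1 follows.

Let $\theta(s)=2^s$ on $[0,1)$ and $\theta(s)=0$ elsewhere. Direct integration gives $\int\theta(s)\theta(s+z)\,ds=3\tau(z)/\ln4$. Put $x_i^s=\int\theta(u-i-s)\,d\nu(u)$, so that $\nu(\mathbb R)\le\sum_ix_i^s\le2\nu(\mathbb R)$. Then
$$
\int_0^1\sum_jx^s_{j+k}x^s_j\,ds=\frac3{\ln4}\iint\tau(u-v-k)\,d\nu(u)\,d\nu(v).
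$$
Multiplying by $a_k$ and summing proves part 2. ∎

### 4.2 Types and Conflicts

A Toeplitz form treats all positions alike. It can nevertheless emulate a system with several kinds of variable and hard constraints between them.

Let $\mathcal S$ be a finite set of *types*, in which certain pairs of distinct types are declared to *conflict*. An *array* is a summable family of numbers $v_s(n)\ge0$, indexed by a type $s$ and a time $n\in\mathbb Z$. It is *admissible* if $v_s(n)v_t(n)=0$ for all $n$ whenever $s$ and $t$ conflict. A *block form* is
$$
G(v)=\sum_{s,t\in\mathcal S}\ \sum_{n,n'\in\mathbb Z}G_{st}(n-n')\,v_s(n)\,v_t(n'),
$$
where $G_{st}(k)=G_{ts}(-k)$, and $G_{st}(k)=0$ for $|k|>1$. It is *balanced* if all the diagonal coefficients $G_{ss}(0)$ equal one number $\Theta>0$.

**Lemma 4.** *Fix the types and conflicts. There are an integer $H\ge10$ and an injection $\iota:\mathcal S\times\mathbb Z\to\mathbb Z$, with $Hn<\iota(s,n)<H(n+1)$, having the following property. To each balanced block form $G$ corresponds a symmetric sequence $a$ supported in $[-6H,6H]$, whose entries are fixed integer linear functions of the coefficients of $G$, such that:*

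1. *If $v$ is admissible and $x$ has entries $v_s(n)$ at $\iota(s,n)$ and zeros elsewhere, then $T_a(x)=G(v)$.*
2. *If $G\ge0$ on finitely supported admissible arrays, then $T_a$ is copositive.*
3. *If $G>0$ on all nonzero admissible arrays, then $T_a>0$ on $\ell^1_+\setminus\{0\}$.*

The proof is in Appendix A.2. Suitable positive coefficients force the support of a minimal counterexample into a periodic pattern, and position within that pattern determines the type.

## 5. Pinsker Inequalities for Product Experiments

There are three kinds of test between two of the measures $P\times P$, $P\times Q$, $Q\times P$ and $Q\times Q$. If the measures differ in one factor, the test amounts to a single observation. The other two kinds are repeated observation and ranking.

### 5.1 Repeated Observations

The first two kinds admit a finite theory, even when taken together.

**Theorem 5.** *Consider $N$ primitives, each of the form $\underline{\mathbb L}(\pi,P,Q)$ or $\underline{\mathbb L}(\pi,P\times P,Q\times Q)$ with rational $\pi\in(0,1)$. Every point of their joint range is attained on a sample space of at most $(N+1)(N+2)$ points. The validity of polynomial inequalities between them with rational coefficients is decidable.*

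**Proof.** A primitive of the second form equals $\iint k_\pi\,d\mu\,d\mu$, where
$$
k_\pi(\eta,\eta')=4\big[\pi\eta\eta'\wedge(1-\pi)(1-\eta)(1-\eta')\big].
$$
For each such primitive, cut $[0,1]$ at the solution of $\sqrt\pi\,\eta=\sqrt{1-\pi}\,(1-\eta)$. This gives at most $N+1$ intervals $J$. On $J\times J$ the same branch of the minimum applies throughout. The contribution of $J\times J$ therefore depends only on $\mu(J)$ and $\int_J\eta\,d\mu$.

If $\mu$ is held fixed outside $J$, these two integrals and $N$ further integrals over $J$ determine all the primitives. By the theorem of Richter (1957), a finite measure can be replaced by one with at most $N+2$ atoms while preserving $N+2$ given integrals. Do this for each $J$ in turn. On a sample space of fixed size, validity is a sentence about the ordered field of reals, and such sentences are decidable (Tarski, 1951). ∎

### 5.2 Ranking

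Reversing one of the two factors changes the answer completely.

**Theorem 6.** *Let $E\subseteq\mathbb N$ be recursively enumerable. There are integers $N$ and $K$, and rational polynomials $b_k^-(m)$ and $b_k^+(m)$ of degree at most two, $0\le k\le N$, such that the following hold for every $m\in\mathbb N$.*

1. *The inequality*
$$
\sum_{k=0}^Nb_k^-(m)\,R_k(P,Q)\ge0 \tag{4}
$$
*holds for all experiments if $m\notin E$. It fails for some finite experiment if $m\in E$.*
2. *The inequality $\sum_kb_k^+(m)R_k(P,Q)\ge0$ holds for all experiments. The best possible Pinsker bound*
$$
\inf\Big\{\mathrm{KL}(P,Q):\ \sum_{k=0}^Nb_k^+(m)\,R_k(P,Q)=0\Big\} \tag{5}
$$
*is infinite if $m\in E$, and is at most $K(1+m)$ if $m\notin E$.*

The proof is in Appendix A.3. The log-likelihood ratio serves as the time axis of a counter machine, and the probability masses hold its configurations. The quadratic form charges for errors in the computation and rewards halting. Because masses decay along the run, the errors needed to fake a halting computation always cost at least as much as the reward.

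Taking $E$ to be the halting set shows that both the validity of (4) and the finiteness of (5) are undecidable. The gap in part 2 also prevents any algorithm from approximating $\exp(-\text{(5)})$ to arbitrary prescribed accuracy.

### 5.3 Consequences

**Corollary 7.** *There is an $N$ with the following properties.*

1. *Validity of rational linear inequalities in $R_0,\dots,R_N$ is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem.*
2. *No computable function of the coefficients bounds the size of the smallest sample space carrying a counterexample.*
3. *The joint range of $R_0,\dots,R_N$ has no first-order description in terms of real constants, order, arithmetic, exponentials and logarithms.*
4. *If ZFC is consistent, some valid inequality of this kind is not provable in ZFC.*

**Proof.** Let $E$ be the halting set. Each $R_k$ is weakly continuous in $\mu$, so every false inequality has a finite counterexample with rational probabilities. Together with Theorem 6 this gives part 1.

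A bound as in part 2 would, with Tarski's theorem, decide $E$.

A description as in part 3 would give one for the set of real $m$ for which (4) is valid. Every subset of $\mathbb R$ definable in that language is a finite union of points and intervals (Wilkie, 1996). Then $E$ would be finite or cofinite.

For part 4, let $m$ encode a search for a contradiction in ZFC. Theorem 6 is provable in ZFC, so Gödel's second incompleteness theorem applies. ∎

An experiment is *symmetric* if a measurable involution of the sample space exchanges $P$ and $Q$. These are the binary-input symmetric channels. Restricting Theorem 5 to them destroys its conclusion.

**Corollary 8.** *There is a fixed finite list of rational priors for which it is undecidable whether a rational linear inequality between the Bayes errors $\underline{\mathbb L}(\pi,P\times P,Q\times Q)$ holds for all symmetric experiments.*

**Proof.** Applying the involution to the second observation turns $(P\times Q,Q\times P)$ into $(P\times P,Q\times Q)$. It therefore suffices to find a symmetric counterexample whenever (4) fails.

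By construction, the left side of (4) is $\mathbb D_a$ for some $a$. By Lemma 3, failure gives a finitely supported $x\ge0$ with $T_a(x)<0$. Translate $x$ far to the right and put $x_i'=x_i+x_{-i}$. Then $T_a(x')=2T_a(x)<0$, and the map $i\mapsto-i$ exchanges $P_{x'}$ and $Q_{x'}$. ∎

The same construction applies outside statistics. An even pair potential $\varphi:\mathbb R\to\mathbb R$ is *stable* (Ruelle, 1969) if there is a constant $B$ with $\sum_{i<j}\varphi(z_i-z_j)\ge-Bn$ for every $n$ and all $z_1,\dots,z_n\in\mathbb R$. This is the basic hypothesis in the theory of the thermodynamic limit.

**Corollary 9.** *For finitely supported symmetric rational $a$, it is undecidable whether $T_a$ is copositive. It is also undecidable whether the continuous, piecewise linear, finite range potential $\varphi_a(z)=\sum_ka_k(1-|z-k|)_+$ is stable.*

**Proof.** The first claim follows from Lemma 3, since the left side of (4) is some $\mathbb D_a$.

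For the second, let $x_i^s$ count the particles in $[i+s,i+s+1)$. Then $\sum_{i,j}\varphi_a(z_i-z_j)=\int_0^1T_a(x^s)\,ds$, so copositivity gives stability with $B=a_0/2$. If $T_a$ is not copositive, choose a finitely supported nonnegative integer vector $x$ with $T_a(x)<0$, and place $Lx_i$ particles at each integer $i$. The energy decreases quadratically in $L$, while the number of particles grows linearly. So $\varphi_a$ is stable exactly when $T_a$ is copositive. ∎

## 6. Conclusions

Products affect the two parts of Reid and Williamson's programme in opposite ways. The identification of divergence with risk becomes complete, in the sense of Theorem 1. The derivation of all tight inequalities becomes impossible, already for the product experiment that they singled out. Table 1 shows where the boundary lies.

| Test | Experiments | Linear inequalities between primitives |
|---|---|---|
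| $P$ against $Q$ | all | decidable |
| $P\times P$ against $Q\times Q$ | all | decidable |
| $P\times P$ against $Q\times Q$ | symmetric | undecidable |
| $P\times Q$ against $Q\times P$ | all | undecidable |

*Table 1: The status of Pinsker-type inequalities for at most two observations.*

The number $N$ in our construction is very large, and particular inequalities may well be tractable. The unconstrained minimum of a linear combination of primitives can also be approximated to any additive accuracy by discretising $\mu$. We have not determined whether inequalities for $P^n$ against $Q^n$, taken over all experiments, are decidable when $n\ge3$.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

**A positive weight function.** For a functional $\Phi(\mu)=\int\psi\,d\mu^{\otimes d}$ with symmetric kernel $\psi$, and any probability measure $\mu$ on $[0,1]$, define
$$
w_\Phi(c,\mu)=\frac{\partial^2}{\partial c^2}\,\frac{d}{dt}\Phi\big((1-t)\mu+t\delta_c\big)\Big|_{t=0}=d\int\partial_1^2\psi(c,\cdot)\,d\mu^{\otimes(d-1)}.
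$$
We may assume that $\phi$ is symmetric.

Suppose $\mu$ has mean $\frac12$. In $(1-t)\mu+\frac t2(\delta_c+\delta_{1-c})$, replace $\delta_c$ by $\frac12(\delta_{c-h}+\delta_{c+h})$. Merging two observations undoes this change, so $D$ does not decrease. Letting $t\to0$ and then $h\to0$ gives $w_D(c,\mu)\ge0$.

A measure $\mu$ with any other mean $\bar\mu$ acquires mean $\frac12$ when mixed with $\delta_0$ or $\delta_1$ in proportion at most $2|\bar\mu-\frac12|$. Hence $w_D\ge-C_0|\bar\mu-\frac12|$ for some constant $C_0$. Put
$$
\Phi(\mu)=\int\phi\,d\mu^{\otimes d}+\epsilon\Big(8\int\eta^2d\mu-2\Big)+\frac{C_0^2}{64\epsilon}\big(\bar\mu-\tfrac12\big)^2\int\eta^2d\mu .
$$
Then $\Phi=D+\epsilon\Delta$ on experiments. For every probability measure,
$$
w_\Phi=w_D+16\epsilon+\frac{C_0^2}{32\epsilon}\big(\bar\mu-\tfrac12\big)^2\ge8\epsilon .
$$
After increasing $d$ to at least 3, $\Phi$ has a symmetric $C^3$ kernel $\psi$ of order $d$.

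Let $U(\boldsymbol\eta)$ be the average of $\psi(\eta_{i_1},\dots,\eta_{i_d})$ over tuples of distinct indices in $\{1,\dots,n\}$. Then $\int U\,d\mu^{\otimes n}=\Phi(\mu)$. If $\mu_n$ is the empirical measure of $\boldsymbol\eta$, then, uniformly on $[0,1]^n$ and for large $n$,
$$
n\,\partial_i^2U(\boldsymbol\eta)=w_\Phi(\eta_i,\mu_n)+O(1/n)\ge4\epsilon. \tag{6}
$$

**The failure of convexity.** Fix $\boldsymbol\eta,\hat{\boldsymbol\eta}\in[0,1]^n$ and write
$$
\boldsymbol v=\boldsymbol\eta-\hat{\boldsymbol\eta},\qquad \rho^2=\frac1n\sum_iv_i^2,\qquad \kappa^2=\frac1{n^2}\sum_{i,j}(1+\hat\eta_i\wedge\hat\eta_j)v_iv_j .
$$
For $g\in C^1[0,1]$, the identity $g(c)=g(0)+\int_0^cg'$ and Cauchy–Schwarz give
$$
\Big|\frac1n\sum_iv_i\,g(\hat\eta_i)\Big|\le\kappa\Big(g(0)^2+\int_0^1g'^2\Big)^{1/2}. \tag{7}
$$
Let $\boldsymbol\xi^t$ have independent coordinates, equal to $\eta_i$ with probability $t$ and to $\hat\eta_i$ otherwise. Write $\boldsymbol\xi^t_{-i}$ for the coordinates other than the $i$th. Differentiating $\mathbb EU(\boldsymbol\xi^t)$ and using (6),
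$$
\begin{aligned}
U(\boldsymbol\eta)-U(\hat{\boldsymbol\eta})&=\int_0^1\sum_i\mathbb E\big[U(\eta_i,\boldsymbol\xi^t_{-i})-U(\hat\eta_i,\boldsymbol\xi^t_{-i})\big]dt\\
&\ge\int_0^1\sum_iv_i\,\mathbb E\,\partial_iU(\hat\eta_i,\boldsymbol\xi_{-i}^t)\,dt+2\epsilon\rho^2 .
\end{aligned}
$$
For a tuple $J$ of $d-1$ distinct indices, set
$$
g_J(c)=d\,\mathbb E\big[\partial_1\psi(c,\boldsymbol\xi^t_J)-\partial_1\psi(c,\hat{\boldsymbol\eta}_J)\big],\qquad s_J=\sum_{j\in J}|v_j| .
$$
Below, $C$ denotes constants depending only on $\psi$. Since $\psi\in C^3$, we have $\|g_J\|_{C^1}\le Cs_J$. The last integrand differs from $\nabla U(\hat{\boldsymbol\eta})\cdot\boldsymbol v$ by
$$
\frac{(n-d)!}{(n-1)!}\sum_J\frac1n\sum_{i\notin J}v_i\,g_J(\hat\eta_i).
$$
By (7), the term for $J$ is at most $Cs_J(\kappa+s_J/n)$ in absolute value. The averages of $s_J$ and $s_J^2$ over $J$ are at most $d\rho$ and $d^2\rho^2$. For $n\ge2d$, the prefactor is at most twice the reciprocal of the number of tuples. Consequently
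$$
\begin{aligned}
U(\boldsymbol\eta)-U(\hat{\boldsymbol\eta})-\nabla U(\hat{\boldsymbol\eta})\cdot\boldsymbol v&\ge2\epsilon\rho^2-C\rho\kappa-C\rho^2/n\\
&\ge(\epsilon-C/n)\rho^2-\Lambda\kappa^2,
\end{aligned}\tag{8}
$$
where $\Lambda=C^2/(4\epsilon)$ does not depend on $n$.

**The loss.** Define
$$
\ell(\boldsymbol y,\hat{\boldsymbol\eta})=-U(\hat{\boldsymbol\eta})-\nabla U(\hat{\boldsymbol\eta})\cdot(\boldsymbol y-\hat{\boldsymbol\eta})+\frac\Lambda{n^2}\sum_{i\ne j}(1+\hat\eta_i\wedge\hat\eta_j)(y_i-\hat\eta_i)(y_j-\hat\eta_j).
$$
This is affine in each $y_i$, so the conditional risk is obtained by substituting $\boldsymbol\eta$ for $\boldsymbol y$. The diagonal terms of $\kappa^2$ sum to at most $2\rho^2/n$. Thus (8) gives
$$
L(\boldsymbol\eta,\hat{\boldsymbol\eta})+U(\boldsymbol\eta)\ge\big(\epsilon-(C+2\Lambda)/n\big)\rho^2,
$$
and the left side vanishes at $\hat{\boldsymbol\eta}=\boldsymbol\eta$. For large $n$ the loss is therefore strictly proper, with Bayes risk $-\Phi(\mu)$. Since $\Phi(\delta_{1/2})=0$, its statistical information is $D+\epsilon\Delta$. ∎

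### A.2 Proof of Lemma 4

**Construction.** Call a pair $u=(s,n)$ a *site*. Two sites *conflict* if they have the same time and conflicting types. Two distinct sites are *neighbours* if their times differ by at most one.

The *colour* $\chi(u)$ of a site is the pair $(s,n\bmod3)$. Each site has exactly one neighbour of every colour other than its own, and none of its own. Number the colours $0,\dots,3|\mathcal S|-1$, and put
$$
H=10^{3|\mathcal S|},\qquad \iota(s,n)=Hn+10^{\chi(s,n)} .
$$
Considering the lowest nonzero digit shows that, for integers $n$ and $\xi_c$ with $|\xi_c|\le9$,
$$
Hn+\sum_c\xi_c10^c=0\quad\Longrightarrow\quad n=0\text{ and every }\xi_c=0. \tag{9}
$$
Hence $\iota(u')-\iota(u)$ determines the time difference and the vector $e_{\chi(u')}-e_{\chi(u)}$. For neighbours it determines the ordered pair $(u,u')$ up to a common shift in time.

An integer is *allowed* if it equals $\iota(u')-\iota(u)$ for nonconflicting sites, possibly equal. It is a *bond length* if these sites are also neighbours. It is *forbidden* if it lies in $[-6H,6H]$ and is not allowed. Bond lengths have absolute value below $2H$, and differences between conflicting sites are forbidden. Define
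$$
a_k=\begin{cases}
G_{st}(n-n')&\text{if }k=\iota(s,n)-\iota(t,n')\text{ is allowed},\\
2\Theta&\text{if }k\text{ is forbidden},\\
0&\text{otherwise.}
\end{cases}
$$
By (9) and balance, this is well defined and symmetric, with $a_0=\Theta$. Part 1 is immediate.

**Supports without forbidden differences.** Let $Z\subseteq\mathbb Z$ have no forbidden differences. Join two of its points by a *bond* when their difference is a bond length, and suppose $Z$ is connected. We claim that a translate of $Z$ or of $-Z$ is the image under $\iota$ of a set of pairwise nonconflicting sites. This is trivial for a single point, so assume there are at least two.

Give a directed bond $z\to z'$ the *label* $(\chi(u),\chi(u'))$, where $z'-z=\iota(u')-\iota(u)$. The label and the difference determine each other, and the two entries of a label are distinct. Reversing the bond exchanges them.

Take distinct bonds $z\to z'$ and $z\to z''$, with labels $(c,c')$ and $(d,d')$. The difference $z'-z''$ is allowed. By (9), the vector $e_{c'}-e_c-e_{d'}+e_d$ has $\ell^1$ norm at most 2. Hence $c=d$ or $c'=d'$, and not both. Call this pair of bonds *direct* in the first case and *reversed* in the second.

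No bond belongs to both a direct and a reversed pair. To see this, suppose the bond $z\to z'$ with label $(c,c')$ does. Orient it so that its direct partner is $z\to z''$, with label $(c,d)$ and $d\notin\{c,c'\}$. There are two cases.

- The reversed partner also leaves $z$. Its label is $(d',c')$ with $d'\ne c$. Then the labels of the two partners agree in neither entry, which we have just excluded.
- The reversed partner is $z'\to z'''$. Since $z'\to z$ has label $(c',c)$, its label is $(d',c)$ with $d'\notin\{c,c'\}$. The difference $z'''-z''$ has absolute value below $6H$, so it is allowed. But its colour vector is
$$
(e_c-e_{d'})+(e_{c'}-e_c)-(e_d-e_c)=e_c+e_{c'}-e_d-e_{d'} .
$$
This has norm 4, contradicting (9).

By connectedness, all pairs of adjacent bonds are of the same kind. Reflection exchanges the two kinds, so we may assume that all are direct. The bonds leaving a point $z$ then share their first entry, which we call $c(z)$, and every bond $z\to z'$ has label $(c(z),c(z'))$.

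Translate $Z$ so that one point $z$ equals $\iota(u)$ for a site $u$ of colour $c(z)$. If $z\to z'$ is a bond, then $z'=\iota(u')$, where $u'$ is the neighbour of $u$ with colour $c(z')$. Following bonds places all of $Z$ in the image of $\iota$. The sites do not conflict, because $Z$ has no forbidden differences. This proves the claim.

Now let the support of $x\in\ell^1_+$ have no forbidden differences. Distinct connected components of the support do not interact in $T_a$, and $T_a$ is invariant under translation and reflection. The claim and part 1 give
$$
T_a(x)=\sum_\alpha G(v^\alpha), \tag{10}
$$
with one nonzero admissible array $v^\alpha$ for each component.

**Removing forbidden differences.** If $i-j$ is forbidden, then $t\mapsto T_a(x+t(e_i-e_j))$ is strictly concave, since its leading coefficient is $2a_0-2a_{i-j}=-2\Theta$.

For part 2, suppose $T_a$ is not copositive. Choose a finitely supported $x\ge0$ with $T_a(x)<0$ and with support as small as possible. If two support points had a forbidden difference, we could move all the mass of one of them onto the other without increasing $T_a$. So there are no such points, and (10) gives $T_a(x)\ge0$, a contradiction.

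For part 3, $T_a$ is copositive by part 2. Suppose $T_a(x)=0$ for a nonzero $x\in\ell^1_+$. A forbidden difference in its support would give a strictly concave function an interior minimum. So (10) applies and gives $T_a(x)>0$, again a contradiction. ∎

### A.3 Proof of Theorem 6

**Counter machines.** A counter machine has finitely many states and finitely many counters holding nonnegative integers. Each state other than the halting state $q_{\rm h}$ carries one of two instructions:

- increment counter $j$ and go to $q'$;
- if counter $j$ is positive, decrement it and go to $q'$, and otherwise go to $q''$.

There is such a machine which, started in state $q_0$ with $m$ in counter 1 and zero in the others, halts if and only if $m\in E$ (Minsky, 1967). We may assume that it empties all its counters before halting.

Let $h$ be the total number of states and counters. Encode the configuration with state $q$ and counter values $c_j$ as $z=e_q+\sum_jc_je_j\in\mathbb R^h$. Write $z_0,z_1,\dots$ for the run on input $m$.

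The following table defines a set of types and two nonnegative matrices $A$ and $B$, with one column for each type.

| Type $s$ | $Ae_s$ | $Be_s$ |
|---|---|---|
| counter $j$ | $e_j$ | $e_j$ |
| increment at $q$ | $e_q$ | $e_{q'}+e_j$ |
| decrement branch at $q$ | $e_q+e_j$ | $e_{q'}$ |
| zero branch at $q$ | $e_q$ | $e_{q''}$ |
| halt | $e_{q_{\rm h}}$ | $0$ |
| start | $0$ | $z_0=e_{q_0}+me_1$ |

Types other than counters are called *moves*. Any two distinct moves conflict. A zero branch also conflicts with the counter it tests, and start conflicts with every counter. A nonnegative vector indexed by the types is admissible if no two conflicting entries are both positive.

Such a vector $v$ represents a step from $Av$ to $Bv$. The next lemma shows that an approximately correct input gives an approximately correct output, with a constant that does not depend on the counter values.

**Lemma 10.** *Let $z$ be a nonhalting configuration with successor $z^+$, let $\rho\ge0$, and let $v$ be an admissible vector with $v_{\rm start}=0$. Then*
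$$
\|Bv-\rho z^+\|_1\le7\,\|Av-\rho z\|_1 .
$$

**Proof.** Put $\delta=\|Av-\rho z\|_1$, and let $s^*$ be the move that the machine makes at $z$. Then $z^+-z=(B-A)e_{s^*}$, and so
$$
Bv-\rho z^+=(Av-\rho z)+(B-A)(v-\rho e_{s^*}).
$$
The counter columns of $B-A$ vanish. The other columns, apart from start, have norm at most 3. It suffices to show that $v$ and $\rho e_{s^*}$ differ by at most $2\delta$ in total over the moves.

If $v$ uses no move other than $s^*$, the coordinate of the current state gives $|v_{s^*}-\rho|\le\delta$. Otherwise $v$ uses exactly one move $s\ne s^*$, and we show that $\max(v_s,\rho)\le\delta$.

- If $s$ and $s^*$ belong to different states, the two state coordinates give $\delta\ge v_s+\rho$.
- If $s$ is the zero branch and $s^*$ the decrement branch of a test of counter $j$, then $(Av)_j=0$ by admissibility, while $z_j\ge1$. Hence $\delta\ge|v_s-\rho|+\rho$.
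- If $s$ is the decrement branch and $s^*$ the zero branch, then $(Av)_j\ge v_s$ and $z_j=0$. Hence $\delta\ge|v_s-\rho|+v_s$. ∎

**Two block forms.** Let $0<\lambda\le1/14$ be rational. For an array $v$, write $v(n)$ for its vector at time $n$, and define
$$
\zeta(n)=Av(n)-\lambda Bv(n-1),\qquad
G^\pm(v)=4h\sum_n\|\zeta(n)\|_2^2\ \pm\ \sum_nv_{\rm halt}(n)^2 .
$$
The coefficients of these block forms are rational polynomials in $m$ of degree at most two.

The run defines an admissible array $v^*$. Set $v^*(n)=0$ for $n<0$ and $v^*(0)=e_{\rm start}$. For $n\ge1$, give weight $\lambda^n$ to the move made at $z_{n-1}$, and choose the counter entries so that $Av^*(n)=\lambda^nz_{n-1}$. If the run halts, its last move is halt, and $v^*$ is zero afterwards. All the residuals $\zeta(n)$ of $v^*$ vanish, and
$$
\|v^*(n)\|_1\le\lambda^n(m+n+1),\qquad n\ge0. \tag{11}
$$
We establish four facts.

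*(a) If $m\in E$, then $G^-$ is negative on a finitely supported admissible array.* Indeed, $v^*$ is finitely supported, has no residuals and uses the halt move.

*(b) If $m\notin E$, then $G^-\ge0$ on finitely supported admissible arrays.* Let $\mathcal O=\{\rho z_i:\rho\ge0,\ i\ge0\}$, and let $d_n$ be the $\ell^1$ distance from $Av(n)$ to $\mathcal O$. If $v(n-1)$ uses start, it uses nothing else, so $Bv(n-1)\in\mathcal O$. Otherwise Lemma 10 shows that $Bv(n-1)$ is within $7d_{n-1}$ of $\mathcal O$. Since $\mathcal O$ is invariant under positive scaling, in both cases
$$
d_n\le\tfrac12d_{n-1}+\|\zeta(n)\|_1 .
$$
The sequence $(d_n)$ is finitely supported. The triangle inequality in $\ell^2$ therefore gives
$$
\sum_nd_n^2\le4\sum_n\|\zeta(n)\|_1^2\le4h\sum_n\|\zeta(n)\|_2^2 .
$$
The $q_{\rm h}$ coordinate is zero on $\mathcal O$ and equals $v_{\rm halt}(n)$ at $Av(n)$. Hence $v_{\rm halt}(n)\le d_n$, which proves (b).

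*(c) If $m\notin E$, then $G^+(v^*)=0$.* This holds because $v^*$ has no residuals and never uses halt.

*(d) If $m\in E$, then $G^+>0$ on nonzero admissible arrays.* Suppose $G^+(v)=0$, so that all residuals and all halt entries vanish.

If $v_{\rm start}(n)>0$ for some $n$, then $Av(n+1)=\rho z_0$ with $\rho>0$. An admissible vector with nonzero image under $A$ cannot use start. Lemma 10 therefore applies repeatedly and gives $Av(n+1+i)=\rho\lambda^iz_i$ up to the halting configuration. There it forces a positive halt entry, a contradiction.

So start is never used. Every other column satisfies $\|Be_s\|_1\le2\|Ae_s\|_1$, whence $\|Av(n)\|_1\le2\lambda\|Av(n-1)\|_1$ for all $n\in\mathbb Z$. Since $v$ is bounded and $2\lambda<1$, every $Av(n)$ is zero. Thus $v=0$.

**Balancing.** Let $G$ be either form, with diagonal coefficients $g_s$. Choose $\Theta=K_0(1+m^2)$, with an integer $K_0$ large enough that $\Theta>|g_s|$ for all $s$ and $m$. For each type $s$ introduce two *copies* $s'$ and $s''$, which have no conflicts. At every time add to $G$ the terms
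$$
\frac{\Theta-g_s}2\Big[(v_s-v_{s'})^2+(v_s-v_{s''})^2\Big]+\frac{\Theta+g_s}2\,(v_{s'}-v_{s''})^2 .
$$
Every diagonal coefficient is now $\Theta$. The added terms are nonnegative, and they vanish exactly when both copies agree with the original. Facts (a)–(d) therefore persist, with $v^*$ extended by copying. The coefficients still have degree at most two in $m$.

**Conclusion.** Apply Lemma 4 to the enlarged set of types. Its integer $H$ depends on neither $m$ nor $\lambda$, so we may take $\lambda=2^{-H-1}$. Let $a^\pm$ be the sequences corresponding to the balanced versions of $G^\pm$. Using $R_{-k}=R_k$, write
$$
\mathbb D_{a^\pm}=\sum_{k=0}^{N}b_k^\pm(m)\,R_k,\qquad N=6H+1 .
$$
The $b_k^\pm$ are rational polynomials of degree at most two.

If $m\notin E$, then (b) and Lemma 4 make $T_{a^-}$ copositive, and Lemma 3 gives (4). If $m\in E$, then (a) and the same two lemmas give a finite counterexample. This proves part 1.

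Since $G^+\ge0$, the form $T_{a^+}$ is copositive and $\mathbb D_{a^+}\ge0$ for every $m$. If $m\in E$, then (d) and Lemma 4 show that $T_{a^+}>0$ on $\ell^1_+\setminus\{0\}$. By Lemma 3, $\mathbb D_{a^+}$ then vanishes only on mutually singular pairs, so (5) is infinite.

If $m\notin E$, let $x$ be the image of $v^*$ under $\iota$. It is supported on positive integers and has an entry equal to 1, so $\alpha_+\ge1$. By (11) and the choice of $\lambda$,
$$
\sum_ii\,2^ix_i\le3H2^H\sum_{n\ge0}(n+1)(m+n+1)2^{-n}\le\frac{K(1+m)}{\ln4}
$$
for an integer $K$ independent of $m$. Thus $(P_x,Q_x)$ is defined, and $\mathbb D_{a^+}(P_x,Q_x)=0$ by (c). Finally,
$$
\mathrm{KL}(P_x,Q_x)\le\mathrm{KL}(P_x,Q_x)+\mathrm{KL}(Q_x,P_x)=\ln4\sum_ii\,\big(P_x(i)-Q_x(i)\big)\le K(1+m).
$$
This proves part 2. ∎
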